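\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\thetatilde}{\widetilde{\vartheta}}

\begin{document}

\title{Complexity and capacity bounds from the partial trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Levene, Paulsen and Todorov proved that the quantum complexity and
subcomplexity of a quantum channel bound its Shannon zero-error capacity from
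above, and that the quantum Lov\'asz number can exceed these bounds by an
arbitrarily large factor. We give a short, self-contained proof of their
results. The separations all come from the partial trace, whose confusability
graph has constant diagonal in the Bell basis. In our examples the complexity
equals the capacity, where the original examples guarantee agreement within a
factor of two. We also show that the operator system of $n\times n$ matrices
with constant diagonal has subcomplexity $\lceil\sqrt n\,\rceil$.
\end{abstract}

\maketitle

\section{Introduction}\label{s_intro}

The zero-error capacity of a classical channel is determined by its
confusability graph, as Shannon~\cite{shannon} showed in 1956, and is bounded
above by the theta number of Lov\'asz~\cite{lo}. Duan, Severini and
Winter~\cite{dsw} carried this theory over to quantum channels. There the graph
is replaced by an operator system $\cS\subseteq M_n$, which has an independence
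number $\alpha(\cS)$, a capacity $\Theta(\cS)$ and two Lov\'asz numbers
$\vartheta(\cS)\leq\thetatilde(\cS)$. The second of these is an upper bound
for the capacity.

Levene, Paulsen and Todorov~\cite{lpt} obtained further bounds from the output
dimension of a channel: the \emph{quantum complexity} $\gamma(\cS)$ and the
\emph{quantum subcomplexity} $\beta(\cS)$. The latter had appeared as a quantum
chromatic number in the work of Stahlke~\cite{stahlke}, and the bound it gives
has since been refined by Boreland, Todorov and Winter~\cite{btw} and by
Gribling and Li~\cite{gl}. Write $\cS_n$ for the operator system of
$n\times n$ matrices with constant diagonal. The main result of~\cite{lpt}
(Theorems V.1 and V.2 and Corollary V.3 there) has three parts.
\begin{itemize}
\item[(A)] If $\cS$ is the confusability graph of a quantum channel, then
\[\alpha(\cS)\leq\Theta(\cS)\leq\beta(\cS)\leq\gamma(\cS).\]
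\item[(B)] For every integer $k\geq2$,
\[\beta(\cS_k\otimes\cS_{k^2})\leq k^2<k^3\leq\vartheta(\cS_k\otimes\cS_{k^2}).\]
\item[(C)] For $\pi\in\{\beta,\gamma\}$, the ratios $\vartheta(\cS)/\pi(\cS)$
and $\thetatilde(\cS)/\pi(\cS)$ are unbounded, even among the operator systems
with $\frac12\pi(\cS)\leq\Theta(\cS)\leq\pi(\cS)$.
\end{itemize}

Our purpose is to prove all three directly from the definitions. Part (A) is a
dimension count, and the simplification concerns (B) and (C). In~\cite{lpt},
part (B) is proved by checking three conditions on the blocks of a
$k^4\times k^4$ Gram matrix built from clock and shift matrices, and then
applying a minimum rank formula for $\beta$ and the supermultiplicativity
of~$\vartheta$. Part (C) requires a passage to a subsystem, a direct sum
construction, and the behaviour of the parameters under direct sums. We replace
these steps by one formula for $k$ Kraus operators of size $k\times k^2$. The
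resulting channels prove (B) and (C) together, and satisfy
$\Theta=\beta=\gamma$.

The channel itself is a familiar one: it is the partial trace, written in the
Bell basis that underlies superdense coding and
teleportation~\cite{bw,bbcjpw}. The closest earlier computation is that of
Duan, Severini and Winter \cite[equation~(6) and its proof]{dsw}, who showed
that its confusability graph $\bC I_k\otimes M_k$ has $\vartheta=k^2$. Dense
coding was also studied through non-commutative graphs in~\cite{stahlke}. What
we add is the observation that the Bell basis places $\bC I_k\otimes M_k$
inside $\cS_{k^2}$, and that this inclusion accounts for both (B) and (C). We
are not aware of an earlier proof of (B) along these lines.

Section~\ref{s_param} recalls the parameters and proves (A).
Section~\ref{s_cap} constructs the channels (Theorem~\ref{th_main}) and deduces
(B) and (C) (Corollary~\ref{c_main}). Appendix~\ref{s_sharp}, on which these
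proofs do not depend, shows that $\beta(\cS_n)=\lceil\sqrt n\,\rceil$ and that
the bound $k^2$ in (B) can be lowered to $k\lceil\sqrt k\,\rceil$, which is the
exact value when $k$ is a square.

\medskip

Throughout, $M_{d,n}$ is the space of complex $d\times n$ matrices,
$M_n=M_{n,n}$, and $\|\cdot\|$ is the operator norm. Inner products are linear
in the first variable, and orthogonal complements in $M_n$ refer to
$\langle X,Y\rangle=\tr(Y^*X)$. Standard basis vectors are denoted by $e_i$,
and $\bZ_k$ is the ring of integers modulo~$k$. Numbered references
to~\cite{dsw,gl,lpt,stahlke} follow the arXiv versions.

\section{Channels and their parameters}\label{s_param}

By an \emph{operator system} we mean a subspace of $M_n$ that contains $I$ and
is closed under adjoints. A \emph{quantum channel} $\Phi\colon M_n\to M_d$ is a
map $\Phi(X)=\sum_jA_jXA_j^*$, where the finitely many \emph{Kraus operators}
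$A_j\in M_{d,n}$ satisfy $\sum_jA_j^*A_j=I$. Its \emph{confusability graph} is
the operator system
\[\cS_\Phi=\spn\{A_i^*A_j : i,j\}.\]
This space does not depend on the choice of Kraus operators, and every operator
system arises in this way \cite[Section~II]{dsw}. The parameters of an operator
system $\cS\subseteq M_n$ that concern us are the following; those of a channel
$\Phi$ are by definition those of $\cS_\Phi$.

\begin{itemize}
\item[(a)] Non-zero vectors $x_1,\dots,x_l\in\bC^n$ are
\emph{$\cS$-independent} if $\langle Xx_p,x_q\rangle=0$ for all $X\in\cS$ and
$p\neq q$. The largest possible $l$ is $\alpha(\cS)$, and
\[\Theta(\cS)=\lim_{r\to\infty}\alpha(\cS^{\otimes r})^{1/r}
=\sup_{r\in\bN}\alpha(\cS^{\otimes r})^{1/r}.\]
The limit exists and equals the supremum by Fekete's lemma, since tensor
products of independent sets are independent.
\item[(b)] $\gamma(\cS)$ is the least $d$ such that some quantum channel
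$\Phi\colon M_n\to M_d$ has $\cS_\Phi=\cS$, and $\beta(\cS)$ is the least $d$
such that some such channel has $\cS_\Phi\subseteq\cS$.
\item[(c)] The Lov\'asz numbers are
\[\vartheta(\cS)=\max\{\|I+K\| : K\in\cS^\perp,\ I+K\geq0\},\qquad
\thetatilde(\cS)=\sup_{l\in\bN}\vartheta(\cS\otimes M_l).\]
In particular, $\vartheta(\cS)\leq\thetatilde(\cS)$.
\end{itemize}

We first prove (A). The count is that of~\cite[Theorem~IV.4]{lpt}, applied
directly to a tensor power. The device of choosing one Kraus operator for each
vector is found in~\cite[Theorem~12]{stahlke} and~\cite[Theorem~8]{gl}.

\begin{theorem}\label{th_bound}
Every operator system $\cS\subseteq M_n$ satisfies
\[\alpha(\cS)\leq\Theta(\cS)\leq\beta(\cS)\leq\gamma(\cS).\]
\end{theorem}

\begin{proof}
The outer inequalities follow from the definitions. Let $d=\beta(\cS)$, and
take a channel $\Phi\colon M_n\to M_d$ with $\cS_\Phi\subseteq\cS$. Let
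$\mathcal B$ be the family of $r$-fold tensor products of its Kraus operators.
Then $\sum_{B\in\mathcal B}B^*B=I$, and $C^*B\in\cS^{\otimes r}$ for all
$B,C\in\mathcal B$.

Suppose that $x_1,\dots,x_l$ are $\cS^{\otimes r}$-independent. As
$\sum_B\|Bx_p\|^2=\|x_p\|^2>0$, we may choose $B_p\in\mathcal B$ with
$B_px_p\neq0$. For $p\neq q$,
\[\langle B_px_p,B_qx_q\rangle=\langle B_q^*B_px_p,x_q\rangle=0.\]
These are $l$ non-zero orthogonal vectors in $(\bC^d)^{\otimes r}$, so
$l\leq d^r$. Hence $\Theta(\cS)\leq d$.
\end{proof}

\section{Comparison of the capacity bounds}\label{s_cap}

Recall that $\cS_n=\{X\in M_n : X_{1,1}=\dots=X_{n,n}\}$. The Lov\'asz number
takes the same value on all operator subsystems of $\cS_n$.

\begin{lemma}\label{l_theta}
If $\cS\subseteq\cS_n$ is an operator system, then $\vartheta(\cS)=n$.
\end{lemma}

\begin{proof}
The matrix $K=ne_1e_1^*-I$ is diagonal and has trace zero, so it is orthogonal
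to $\cS$. Moreover, $I+K$ is positive and has norm $n$. Conversely, any
$K\in\cS^\perp$ has trace zero, so $I+K\geq0$ implies
$\|I+K\|\leq\tr(I+K)=n$.
\end{proof}

Fix $k\in\bN$ and a primitive $k$-th root of unity $\omega$. Label the standard
bases of $\bC^k$ and $\bC^{k^2}$ as $(e_a)$ and $(e_{a,b})$, with
$a,b\in\bZ_k$. For $j\in\bZ_k$, define $A_j\in M_{k,k^2}$ by
\begin{equation}\label{eq_A}
A_je_{a,b}=\frac{1}{\sqrt k}\,\omega^{bj}e_{a+j}.
\end{equation}

\begin{lemma}\label{l_kraus}
The matrices \eqref{eq_A} have the following properties:
\begin{itemize}
\item[(i)] $\sum_jA_j^*A_j=I$;
\item[(ii)] $A_i^*A_j\in\cS_{k^2}$ for all $i,j\in\bZ_k$;
\item[(iii)] the vectors $x_a=k^{-1/2}\sum_be_{a,b}$ satisfy
$A_jx_a=\delta_{j,0}\,e_a$ for all $a,j\in\bZ_k$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq_A},
\[\langle A_i^*A_je_{a,b},e_{a',b'}\rangle
=\frac1k\,\omega^{bj-b'i}\,\delta_{a+j,\,a'+i}.\]
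Setting $i=j$ and summing over $j$ gives $\delta_{a,a'}\delta_{b,b'}$, which
is~(i). Setting $(a',b')=(a,b)$ gives $\delta_{i,j}/k$, which does not depend
on $(a,b)$; this is~(ii). Finally,
$A_jx_a=\frac1k\sum_b\omega^{bj}e_{a+j}=\delta_{j,0}\,e_a$.
\end{proof}

Let $m\in\bN$. By Lemma~\ref{l_kraus}\,(i), the matrices $I_m\otimes A_j$,
$j\in\bZ_k$, are the Kraus operators of a quantum channel
$M_{mk^2}\to M_{mk}$. We write $\cT_{m,k}$ for its confusability graph.

\begin{theorem}\label{th_main}
For all $m,k\in\bN$, we have $\cT_{m,k}\subseteq\cS_m\otimes\cS_{k^2}$,
\[\alpha(\cT_{m,k})=\Theta(\cT_{m,k})=\beta(\cT_{m,k})=\gamma(\cT_{m,k})=mk,\]
and
\[\vartheta(\cT_{m,k})=\vartheta(\cS_m\otimes\cS_{k^2})=mk^2.\]
\end{theorem}

\begin{proof}
The space $\cT_{m,k}$ is spanned by the matrices $I_m\otimes A_i^*A_j$. A
tensor product of matrices with constant diagonal has constant diagonal, so
Lemma~\ref{l_kraus}\,(ii) gives
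\[\cT_{m,k}\subseteq\cS_m\otimes\cS_{k^2}\subseteq\cS_{mk^2}.\]
Both values of $\vartheta$ now follow from Lemma~\ref{l_theta}.

The output dimension of the channel is $mk$, so $\gamma(\cT_{m,k})\leq mk$. By
Lemma~\ref{l_kraus}\,(iii),
\[(I_m\otimes A_j)(e_s\otimes x_a)=\delta_{j,0}\,e_s\otimes e_a,
\qquad 1\leq s\leq m,\quad a,j\in\bZ_k.\]
The $mk$ unit vectors $e_s\otimes x_a$ are therefore $\cT_{m,k}$-independent,
and $\alpha(\cT_{m,k})\geq mk$. Theorem~\ref{th_bound} forces equality
throughout.
\end{proof}

Taking $m=k$ gives (B), and gives (C) with the factor $\frac12$ removed.

\begin{corollary}\label{c_main}
Let $k\geq2$ be an integer.
\begin{itemize}
\item[(i)] We have
$\beta(\cS_k\otimes\cS_{k^2})\leq k^2<k^3=\vartheta(\cS_k\otimes\cS_{k^2})$.
\item[(ii)] For $\pi\in\{\beta,\gamma\}$, the operator system $\cS=\cT_{k,k}$
satisfies
\[\Theta(\cS)=\pi(\cS)\quad\text{and}\quad
\frac{\thetatilde(\cS)}{\pi(\cS)}\geq\frac{\vartheta(\cS)}{\pi(\cS)}=k.\]
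\end{itemize}
\end{corollary}

\begin{proof}
The channel defining $\cT_{k,k}$ has output dimension $k^2$, and its
confusability graph lies in $\cS_k\otimes\cS_{k^2}$. This gives the bound on
$\beta$ in~(i). The remaining assertions are read off from
Theorem~\ref{th_main} and the inequality $\vartheta\leq\thetatilde$.
\end{proof}

\begin{remark}
{\bf (i)} To see where \eqref{eq_A} comes from, let $U$ be the unitary that
sends the standard basis of $\bC^{k^2}$ to the Bell basis of
$\bC^k\otimes\bC^k$:
\[Ue_{a,b}=\frac1{\sqrt k}\sum_{j\in\bZ_k}\omega^{bj}\,e_{a+j}\otimes e_j.\]
Then $A_j=(I_k\otimes e_j^*)U$. Thus $\sum_jA_jXA_j^*$ is the partial trace of
$UXU^*$ over the second factor, and $\cT_{1,k}=U^*(\bC I_k\otimes M_k)U$.
Lemma~\ref{l_kraus}\,(ii) says that all Bell states look the same to an
observer of the discarded factor.

\smallskip
\noindent{\bf (ii)} Once one looks at $\bC I_k\otimes M_k$, part (C) by itself
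can also be assembled from the value of $\vartheta$ found in~\cite{dsw}
and from \cite[Remarks IV.3\,(iv) and IV.6\,(i), Theorem~V.1]{lpt}. The Bell
basis supplies the link with (B), and reduces the computation of $\vartheta$ to
Lemma~\ref{l_theta}.
\end{remark}

\appendix

\section{Sharpness of the examples}\label{s_sharp}

The following bound is a consequence of Stahlke's inequality
$\thetatilde\leq\beta^2$ (see \cite{stahlke} and \cite[Appendix~A]{lpt}). We
include a direct proof of the case we need.

\begin{proposition}\label{p_square}
Every operator system $\cS\subseteq M_n$ satisfies
$\vartheta(\cS)\leq\beta(\cS)^2$.
\end{proposition}

\begin{proof}
Let $d=\beta(\cS)$, and let $B_1,\dots,B_t\in M_{d,n}$ be Kraus operators of a
channel whose confusability graph lies in $\cS$. For $1\leq a\leq d$, let
$V_a\in M_{t,n}$ be the matrix whose $j$-th row is the $a$-th row of $B_j$.
Then $\sum_aV_a^*V_a=\sum_jB_j^*B_j=I$, so each $V_a$ is a contraction.

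Suppose that $K\in\cS^\perp$ and $P=I+K\geq0$. The $(j,i)$ entry of
$\sum_aV_aKV_a^*$ is $\tr(B_i^*B_jK)=0$. Hence
\[\sum_aV_aPV_a^*=\sum_aV_aV_a^*\leq dI,\]
and so $\|V_aP^{1/2}\|^2\leq d$ for each $a$. Since
$P=\sum_a(V_aP^{1/2})^*(V_aP^{1/2})$, we conclude that $\|P\|\leq d^2$.
\end{proof}

\begin{corollary}\label{c_sharp}
Let $n,k\in\bN$.
\begin{itemize}
\item[(i)] $\beta(\cS_n)=\lceil\sqrt n\,\rceil$.
\item[(ii)] $k^{3/2}\leq\beta(\cS_k\otimes\cS_{k^2})\leq k\lceil\sqrt k\,\rceil$.
\item[(iii)] Every operator system $\cS\subseteq M_n$ satisfies
$\vartheta(\cS)/\gamma(\cS)\leq\vartheta(\cS)/\beta(\cS)\leq\sqrt n$. When
$n=k^2$, equality holds throughout for $\cS=\cT_{1,k}$.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds in (i) and (ii) follow from Lemma~\ref{l_theta} and
Proposition~\ref{p_square}.

For the upper bound in (i), form the matrices \eqref{eq_A} with
$\lceil\sqrt n\,\rceil$ in place of $k$, and keep only their first $n$ columns.
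This replaces each $A_i^*A_j$ by its leading $n\times n$ submatrix. By
Lemma~\ref{l_kraus}\,(i) and (ii), the truncated matrices are Kraus operators
of a channel whose confusability graph lies in $\cS_n$.

For the upper bound in (ii), take the tensor product of the channels that (i)
provides for $\cS_k$ and $\cS_{k^2}$. Its output dimension is
$k\lceil\sqrt k\,\rceil$, and its confusability graph lies in
$\cS_k\otimes\cS_{k^2}$.

For (iii), the trace estimate in the proof of Lemma~\ref{l_theta} shows that
$\vartheta(\cS)\leq n$ for every $\cS\subseteq M_n$. Proposition~\ref{p_square}
then gives $\vartheta(\cS)/\beta(\cS)\leq\sqrt{\vartheta(\cS)}\leq\sqrt n$. The
other inequality holds because $\beta\leq\gamma$, and the equalities are the
case $m=1$ of Theorem~\ref{th_main}.
\end{proof}

\end{document}
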